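# ON THE NUMBER OF TEST FUNCTIONS IN INVERSE PROBLEMS WITH UNKNOWN OPERATOR

Claude

*Autonomous unpublished manuscript*

When the operator of a statistical inverse problem is unknown, it can be measured by sending test functions through it. We ask how many of them are needed to estimate the signal as well as if the operator were known. For operators $A=D(I+V)$, with $D$ diagonal and $V$ compact, we find a sharp threshold: the first $m$ for which the product of the bounds on the $m$ largest singular values of $V$ falls below the square root of the minimax risk. This number is always $o(\log 1/\varepsilon)$. Above it, a sequential design followed by a blockwise Stein's rule attains Pinsker's constant adaptively, even when the responses are as noisy as the data. Below it, no procedure attains the minimax rate. We also determine the order of the minimax risk for designs with a fixed number of stages, which need polynomially many test functions.

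Key words: blockwise Stein's rule, exact minimax constant, Krylov method, sequential design, statistical inverse problem.

2020 Mathematics Subject Classification: 62G05, 62G20, 62L05, 65J20.

## 1. Introduction

Let $A$ be a compact operator between two real separable Hilbert spaces. We wish to estimate $f$ from

$$Y=Af+\varepsilon\xi, \tag{1.1}$$

where $\xi$ is a Gaussian white noise. The operator is unknown, but the device that it describes can be tested. We may choose inputs $g_1,\dots,g_m$ of norm at most one and record

$$X_i=Ag_i+\sigma\eta_i,\qquad i=1,\dots,m, \tag{1.2}$$

where $\sigma\ge0$ and $\xi,\eta_1,\eta_2,\dots$ are independent white noises.

Efromovich and Koltchinskii [10] studied this model when the $g_i$ are the first elements of a given orthonormal system. They obtained minimax rates and described the effect of $m$ for that design. Testing a whole basis amounts to observing a noisy matrix $A+\sigma\eta$. For this setting and its variants, see Hoffmann and Reiss [11], Trabs [21] and Spokoiny [20], and see Cavalier and Hengartner [4] for the diagonal case. Reconstruction from a given set of input-output pairs is considered by Aspri *et al.* [1] and del Álamo [8]. In these works, the inputs do not depend on the observations.

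Our starting point is the paper of Marteau [13], who looked for exact constants. From the whole noisy matrix of a non-diagonal operator, he obtained sharp results when $\sigma\log^{1+\tau}(1/\sigma)=o(\varepsilon)$, and rates of convergence when $\sigma\asymp\varepsilon$. In his Section 5, he notes that testing every basis function leads precisely to $\sigma=\varepsilon$. He also singles out the operators

$$A=D(I+V),\qquad D\text{ diagonal},\quad V\text{ compact}, \tag{1.3}$$

where $V$ is not explicitly available. This suggests the following question. *How many test functions does an operator of the form (1.3) require, if $f$ is to be estimated as well as with a known operator?*

We are not aware of earlier work on this question. Suppose that the singular values of $V$ are bounded by a sequence $s_k\downarrow0$, and let $r_\varepsilon$ be the minimax risk for the known operator $D$. For $\sigma=O(\varepsilon)$, we prove that the answer is $(1+o(1))m_\varepsilon$, where

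$$m_\varepsilon=\min\{m\ge1:\ s_1s_2\cdots s_m\le\sqrt{r_\varepsilon}\}. \tag{1.4}$$

No regularity is required of $(s_k)$. If $f$ has smoothness $\alpha$, the degree of ill-posedness is $\beta$ and $s_k\asymp k^{-\kappa}$, then

$$m_\varepsilon\sim\frac{2\alpha}{\kappa(2\alpha+2\beta+1)}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}. \tag{1.5}$$

By comparison, a rate-optimal projection estimator uses a number of columns of $A$ of order $\varepsilon^{-2/(2\alpha+2\beta+1)}$.

Our design comes from numerical analysis. It is the GMRES method of Saad and Schultz [16], run on the device itself. The bound on its residual by a product of singular values is due to Moret [14]. Simoncini and Szyld [19] explained why late steps of such methods may be less accurate than early ones. We use this idea to remove the noise $\sigma\eta_i$ at a negligible cost.

The converse must hold for all randomized sequential designs. Lower bounds for randomized linear solvers were obtained by Braverman *et al.* [3], Dereziński *et al.* [9], Shamir [17] and Chen *et al.* [6]. They are expressed through condition numbers or a region containing the spectrum, and they give the number of products up to a multiplicative factor. They do not yield (1.4). We borrow from [3] and Simchowitz *et al.* [18] the principle that the unexplored part of a random matrix keeps its distribution, and combine it with a computation of volumes.

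Section 2 describes the design and the estimator. The assumptions and the two main inequalities are stated in Section 3, and their minimax consequences in Section 4. Section 5 treats a boundary value problem. The lemmas and the remaining proofs are in Sections 6 and 7.

## 2. Construction of the Estimator

**2.1. Designs.** Orthonormal bases being fixed, we identify both spaces with $\ell^2$ and $f$ with its sequence of coefficients $\theta$. The canonical basis is $(\phi_k)$, the projection on the first $n$ coordinates is $P_n$, and $P_n^\perp=I-P_n$. For an operator $T$, we write $T_n$ for its upper $n\times n$ submatrix and $a_1(T)\ge a_2(T)\ge\dots$ for its singular values. Throughout,

$$D=\operatorname{diag}(k^{-\beta}),\quad\beta>0,\qquad \ell=\log(1/\varepsilon).$$

The exponent $\beta$ is known, except in Theorem 2(ii).

In a *design of size $m$*, each $g_i$ is a measurable function of $Y,X_1,\dots,X_{i-1}$ and of an independent auxiliary random variable. Estimators may use all these quantities and $X_m$.

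A design has *$J$ stages* if its indices are split into $J$ consecutive groups as follows. The first group depends only on the auxiliary variable. Each later group may also depend on $Y$ and on the responses of earlier groups. The designs of [10] have one stage.

**2.2. Inversion.** Fix positive integers $N,M,w$. Set $z=D_N^{-1}P_NY$ and $q_1=z/\|z\|$. For $j=1,2,\dots$, proceed as follows.

1. Send the test function $q_j$ exactly $w_j=\lceil w/(j(j+1))\rceil$ times. Let $\bar X_j$ be the mean response, and set $x_j=D_N^{-1}P_N\bar X_j$.
2. Stop if $j=M$ or $x_j\in\operatorname{span}(q_1,\dots,q_j)$. Otherwise, let $q_{j+1}$ be the normalized component of $x_j$ orthogonal to this span.

At most $M+w$ test functions are used, repetitions included. Let $M'\le M$ be the last step. Choose $(\mu_j)$ minimizing $\|z-\sum_{j\le M'}\mu_jx_j\|$, of minimal norm if there are several choices, and put

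$$\tilde y=\sum_{j\le M'}\mu_jq_j. \tag{2.1}$$

This vector replaces the projection estimator $A_N^{-1}P_NY$. The matrix $A_N$ itself is never estimated. We shall use the quantities

$$\chi=\frac{\sigma}{\varepsilon\sqrt w},\qquad \delta=\varepsilon^{1/\sqrt M},\qquad \varphi=\sqrt\chi+\frac M\ell.$$

**2.3. Smoothing.** A filter is a sequence $\lambda$ with values in $[0,1]$. If it vanishes beyond $N$, let $\hat\theta_\lambda$ be the projection of $(\lambda_k\tilde y_k)_k$ on the centered ball of radius $\ell$.

For adaptation, we use a penalized blockwise Stein's rule, as in Cavalier and Tsybakov [5] and Marteau [13]. Let $K_0=0$, $K_1=\lceil\ell^6\rceil$ and $K_{j+1}=\lceil(1+1/\ell)K_j\rceil$. The block $I_j=\{K_{j-1}+1,\dots,K_j\}$ has length $T_j\ge\ell^5$. A subscript $(j)$ restricts a norm or a scalar product to $I_j$. Take $N$ among the $K_j$, and set $\nu_j^2=\varepsilon^2\sum_{k\in I_j}k^{2\beta}$. For $y\in\mathbb R^N$, define $\Psi(y)_k=y_k$ on $I_1$ and

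$$\Psi(y)_k=\Big(1-\frac{(1+\varphi)\nu_j^2}{\|y\|_{(j)}^2}\Big)_+y_k,\qquad k\in I_j,\quad j\ge2. \tag{2.2}$$

The estimator $\theta^\star$ is the projection of $\Psi(\tilde y)$ on the ball of radius $\ell$.

## 3. Main Results

**3.1. Notation and assumptions.** Let $s=(s_k)$ be a positive non-increasing sequence tending to zero, and let $L\ge2$.

**Assumption A1.** $A=D(I+V)$, where $a_k(V)\le s_k$ for all $k$, and $\|(I+V_n)^{-1}\|\le L$ for all $n\ge L$.

**Assumption A2.** $A=(I+V')D$, where $V'$ satisfies the same two bounds.

**Assumption A3.** $\|VP_k^\perp\|\le s_{k+1}$ for all $k\ge0$.

Every injective operator of the form (1.3) satisfies A1 for some $(s,L)$. Indeed, $I+V$ is then invertible and $\|P_nVP_n-V\|\to0$. The singular vectors of $V$ are arbitrary and unknown, and $\|V\|$ need not be small. Assumption A2 is needed only for adaptation. Assumption A3, which controls the projection error operator of [10, 13], is needed only for designs with few stages.

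We denote by $\mathcal A_1$ the class defined by A1, and by $\mathcal A_2$ and $\mathcal A_3$ its subclasses defined by A2 and A3. The signal belongs to

$$\Theta=\Big\{\theta:\sum_kk^{2\alpha}\theta_k^2\le Q\Big\},\qquad\alpha,Q>0.$$

Let $r_\varepsilon$ be the minimax quadratic risk on $\Theta$ in model (1.1) with $A=D$, and set

$$R_\varepsilon(\lambda,\theta)=\sum_k\big[(1-\lambda_k)^2\theta_k^2+\varepsilon^2\lambda_k^2k^{2\beta}\big].$$

Pinsker's theorem [15, 2] provides $n_\varepsilon\asymp\varepsilon^{-2/(2\alpha+2\beta+1)}$ such that the filter $\lambda^P_k=(1-(k/n_\varepsilon)^\alpha)_+$ satisfies

$$\sup_{\theta\in\Theta}R_\varepsilon(\lambda^P,\theta)=(1+o(1))r_\varepsilon,\qquad r_\varepsilon\asymp n_\varepsilon^{-2\alpha}\asymp\varepsilon^2n_\varepsilon^{2\beta+1}. \tag{3.1}$$

Since $s_k>0$ and $(s_1\cdots s_m)^{1/m}\to0$, the number (1.4) satisfies $m_\varepsilon\to\infty$ and $m_\varepsilon=o(\ell)$.

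For a class $\mathcal A$ of operators, define

$$\mathcal R_\varepsilon(m,\mathcal A)=\inf\ \sup_{A\in\mathcal A,\ \theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2,$$

where the infimum is over all designs of size $m$ and all estimators. We write $\mathcal R^J_\varepsilon$ when only $J$-stage designs are allowed. If $D\in\mathcal A$, both quantities are at least $r_\varepsilon$, because the responses of the operator $D$ can be simulated.

Limits are taken as $\varepsilon\to0$, and $\sigma,m,N,M,w$ may depend on $\varepsilon$. The positive constants $c,C$ and the $o(\cdot)$ terms are uniform in $\theta\in\Theta$ and in $A$ in the class considered.

**3.2. Upper bound.** Let $\Lambda_{\rm mon}$ be the set of non-increasing filters, and let $\bar s_N^{\,2}=N^{-1}\sum_{k\le N}s_k^2$.

**Proposition 1.** *Assume A1 and suppose that, for some fixed $\gamma>0$,*

$$(1+\gamma)m_\varepsilon\le M\le\ell,\qquad\chi\to0,\qquad N\ge\ell^2,\qquad\varepsilon N^{\beta+1/2}\le2\delta^2. \tag{3.2}$$

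(i) *For every filter $\lambda$ vanishing beyond $N$,*

$$\big(\mathbb E\|\hat\theta_\lambda-\theta\|^2\big)^{1/2}\le R_\varepsilon(\lambda,\theta)^{1/2}+C\varepsilon N^{\beta+1/2}(\chi+\bar s_N)+CN^{-\alpha}+o(\sqrt{r_\varepsilon}).$$

(ii) *If moreover A2 holds, $M=o(\ell)$ and $N$ is one of the $K_j$, then*

$$\big(\mathbb E\|\theta^\star-\theta\|^2\big)^{1/2}\le(1+o(1))\inf_{\lambda\in\Lambda_{\rm mon}}R_\varepsilon(\lambda,\theta)^{1/2}+CN^{-\alpha}+o(\sqrt{r_\varepsilon}).$$

**3.3. Lower bound.** We say that $V$ is *supported on* $(d,d']$ if its entries vanish outside the rows and columns $d+1,\dots,d'$. The first bound below involves neither $\varepsilon$ nor $\sigma$, and it holds even for noiseless observations.

**Proposition 2.** (i) *Let $p\ge3$ be an integer, $d=m+p+1$ and $1/2\ge t_1\ge\dots\ge t_d>0$. Suppose that $\mathcal A$ contains $D(I+V)$ for every $V$ supported on $(d,2d]$ with $a_k(V)\le t_k$, $k\le d$. Then*

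$$\mathcal R_\varepsilon(m,\mathcal A)\ge\frac{Q}{128\,(2d)^{2\alpha}}\Big(\frac{p-2}{64\,d}\Big)^{m+1}\prod_{k=p+1}^{d}t_k^2. \tag{3.3}$$

(ii) *For $m\ge1$, we have $\mathcal R_\varepsilon(m,\mathcal A_2\cap\mathcal A_3)\ge c\min(1,\sigma^2/m)^{2\alpha/(2\alpha+2\beta+1)}$.*

To apply it, set $\tau_i=i^{-\beta}\min(1,1/(2s_1))$ for $i\ge2$. If $V$ is supported on $(d,id]$, then $V'=DVD^{-1}$ satisfies $a_k(V')\le i^\beta a_k(V)$. The bounds on the inverses in A1 and A2 hold as soon as $\|V\|,\|V'\|\le1/2$. Hence, for such a $V$,

$$a_k(V)\le\tau_is_k\ \text{ for all }k\quad\Longrightarrow\quad D(I+V)\in\mathcal A_2, \tag{3.4}$$

$$\|V\|\le\tau_is_{id}\quad\Longrightarrow\quad D(I+V)\in\mathcal A_2\cap\mathcal A_3. \tag{3.5}$$

## 4. Minimax Results and Adaptation

**4.1. The threshold.**

**Theorem 1.** *Let $\mathcal A_2\subset\mathcal A\subset\mathcal A_1$.*

(i) *If $\liminf m/m_\varepsilon>1$ and $\sigma^2/(m\varepsilon^2)\to0$, then $\mathcal R_\varepsilon(m,\mathcal A)=(1+o(1))r_\varepsilon$.*

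(ii) *If $\limsup m/m_\varepsilon<1$ or $\sigma^2/(m\varepsilon^2)\to\infty$, then $\mathcal R_\varepsilon(m,\mathcal A)/r_\varepsilon\to\infty$.*

*When $s_k=s_1k^{-\kappa}$, it is enough that $\mathcal A_2\cap\mathcal A_3\subset\mathcal A\subset\mathcal A_1$.*

If $\sigma=O(\varepsilon)$, the second condition in (i) follows from the first. The threshold is then the same as for exact responses, and it is the same for the rate and for the constant. Stirling's formula gives (1.5). For $s_k=e^{-\kappa k}$, one finds $m_\varepsilon^2\sim4\alpha\ell/(\kappa(2\alpha+2\beta+1))$.

*Proof.* (i) Choose $\gamma>0$ such that $m\ge(1+2\gamma)m_\varepsilon$ for small $\varepsilon$. Take $M=\lceil(1+\gamma)m_\varepsilon\rceil$, $w=m-M$ and $N=\lceil Bn_\varepsilon\rceil$, where $B\ge1$ is fixed. Then $w\ge cm$ and $\delta=\varepsilon^{o(1)}$, so (3.2) holds. Since $\bar s_N\to0$, Proposition 1(i) with $\lambda=\lambda^P$ gives

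$$\limsup\mathcal R_\varepsilon(m,\mathcal A)/r_\varepsilon\le(1+CB^{-\alpha})^2,$$

where $C$ does not depend on $B$. It remains to let $B\to\infty$.

(ii) The case $\sigma^2/(m\varepsilon^2)\to\infty$ follows from Proposition 2(ii). In the other case, by monotonicity, we may assume that $m=\lfloor(1-2\gamma)m_\varepsilon\rfloor$ with $0<\gamma<1/2$. Take $p=\lfloor\gamma m_\varepsilon\rfloor$ and $t_k=\tau_2s_k$, as permitted by (3.4). Since $s_1\cdots s_{m_\varepsilon-1}>\sqrt{r_\varepsilon}$,

$$\prod_{k=p+1}^ds_k\ge\sqrt{r_\varepsilon}\;s_1^{-p}\,s_d^{-(m_\varepsilon-1-d)},\qquad m_\varepsilon-1-d\ge\gamma m_\varepsilon-2.$$

The ratio $(p-2)/d$ stays away from zero. Therefore (3.3) yields

$$\mathcal R_\varepsilon(m,\mathcal A)/r_\varepsilon\ge\big(c\,s_d^{-\gamma}\big)^{m_\varepsilon}\to\infty.$$

For polynomial $s$, use (3.5) and $t_k=\tau_2s_{2d}$ instead. As $s_{2d}\ge cs_{p+1}$, only the constant $c$ changes. □

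**4.2. Adaptation.** Suppose that a budget $m$ is given, with

$$m\to\infty,\qquad m=o(\ell),\qquad\sigma^2=o(m\varepsilon^2).$$

Set $w=1+\lfloor\sigma\sqrt m/\varepsilon\rfloor$ and $M=m-w$. Let $N$ be the largest $K_j$ such that $\varepsilon K_j^{\beta+1/2}\le\delta^2$. These choices do not involve $\alpha,Q,s$ or $L$.

**Theorem 2.** (i) *For every $(\alpha,Q,s,L)$ such that $\liminf m/m_\varepsilon>1$,*

$$\sup_{A\in\mathcal A_2,\ \theta\in\Theta}\mathbb E\|\theta^\star-\theta\|^2=(1+o(1))r_\varepsilon.$$

(ii) *If $\beta$ is unknown but bounded by a known $\bar\beta$, the same conclusion holds with one additional test function.*

For instance, if $\sigma=O(\varepsilon)$, the budget $m=\lceil\ell/\sqrt{\log\ell}\rceil$ gives Pinsker's constant for all $\alpha,Q>0$ and all polynomial sequences $s$ simultaneously.

*Proof.* We have $w=o(m)$ and $\chi^2\le\sigma/(\varepsilon\sqrt m)\to0$. Moreover, $N=\varepsilon^{-2/(2\beta+1)+o(1)}$. Thus (3.2) holds and $N^{-\alpha}=o(\sqrt{r_\varepsilon})$. Part (i) follows from Proposition 1(ii) and (3.1), since $\lambda^P$ is monotone. Part (ii) is proved in Section 7.2. □

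**4.3. Designs with few stages.** The next result measures what is lost when the experiment cannot be fully sequential. Its proof is in Section 7.4.

**Theorem 3.** *Let $s_k=s_1k^{-\kappa}$, $\sigma=O(\varepsilon)$ and $\mathcal A_2\cap\mathcal A_3\subset\mathcal A\subset\mathcal A_3$. Fix $J\ge1$. Then, uniformly in $m\ge1$ and in small $\varepsilon$,*

$$\mathcal R^J_\varepsilon(m,\mathcal A)\asymp r_\varepsilon+m^{-2(\alpha+J\kappa)}.$$

The smallest $J$-stage design attaining the minimax rate therefore has size of order $n_\varepsilon^{\alpha/(\alpha+J\kappa)}$. For the error caused by the operator, each stage is worth $\kappa$ additional derivatives of $f$.

**4.4. Conclusion.** For the operators (1.3), the cost of calibration depends mainly on how the test functions are chosen. With polynomial $s$, every design fixed in advance needs a power of $1/\varepsilon$ of them to attain the rate. A sequential design attains the exact constant with $o(\log1/\varepsilon)$ of them, including at $\sigma=\varepsilon$. This gain relies on the structure (1.3), and on the device remaining available after $Y$ has been recorded. We have not studied the risk inside the window $m\sim m_\varepsilon$.

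## 5. Example

On $L^2(0,\pi)$, let $Af$ be the solution $u$ of

$$-u''+Bu=f,\qquad u(0)=u(\pi)=0,$$

where $B$ is an unknown operator with $\|B\|\le1/3$. It may combine a potential and a non-local interaction. In the sine basis, with $\beta=2$,

$$A=D(I+BD)^{-1}=(I+DB)^{-1}D.$$

Thus $V=-(I+BD)^{-1}BD$ and $V'=-DB(I+DB)^{-1}$. Assumptions A1–A3 hold with $s_k=k^{-2}/2$ and $L=2$.

Conversely, any $V$ as in (3.5) satisfies $\|V\|\le\|VD^{-1}\|\le1/8$. It corresponds to $B=-(I+V)^{-1}VD^{-1}$, whose norm is at most $1/7$. The lower bounds for $m<m_\varepsilon$ in Theorem 1 and for $J$ stages in Theorem 3 use only such operators, so they apply to this model.

Take $\alpha=2$ and $\sigma=\varepsilon$, so that $r_\varepsilon\asymp\varepsilon^{8/9}$. The number of test functions needed for this rate is as follows.

| Procedure | Number of test functions |
|---|---|
| Projection estimator | $\asymp\varepsilon^{-2/9}$ |
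| Best design fixed in advance | $\asymp\varepsilon^{-1/9}$ |
| Best $J$-stage design | $\asymp\varepsilon^{-2/(9J+9)}$ |
| Best sequential design (also gives the exact constant) | $\sim\frac29\,\ell/\log\ell$ |

## 6. Technical Lemmas

An event has *overwhelming probability* if its complement has probability $O(\varepsilon^a)$ for every $a$, uniformly in $A$ and $\theta$. Our estimators lie in the ball of radius $\ell$, so such a complement contributes $o(r_\varepsilon)$ to the risk. For small $\varepsilon$, the projection on this ball does not increase the loss.

We use two standard Gaussian inequalities (see [7]). If $\zeta$ is a standard Gaussian vector, $T$ is a fixed matrix, and $\Gamma$ has independent $\mathcal N(0,1)$ entries and at most $d$ rows and $d$ columns, then

$$P\big(\big|\|T\zeta\|-\|T\|_{HS}\big|>(t+1)\|T\|\big)\le2e^{-t^2/2},\qquad P(\|\Gamma\|>4\sqrt d)\le e^{-2d}. \tag{6.1}$$

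We write $\operatorname{vol}(y_1,\dots,y_j)$ for the $j$-dimensional volume of the parallelepiped spanned by these vectors. Let $\rho_j$ be the component of $z$ orthogonal to $x_1,\dots,x_j$, with $\rho_0=z$. The first inequality below is Moret's [14]; we include its short proof.

**Lemma 1.** *Let $\tilde S$ be an invertible matrix such that $x_j=\tilde Sq_j$ for $j\le M'$. Then, for $j\le M'$,*

$$\|\rho_j\|\le\|z\|\prod_{k\le j}\big(\|\tilde S^{-1}\|\,a_k(\tilde S-I)\big),\qquad|\mu_j|\le2\|\tilde S^{-1}\|\,\|\rho_{j-1}\|.$$

*If $M'<M$, then $\rho_{M'}=0$.*

*Proof.* By induction, $q_k\in\operatorname{span}(z,x_1,\dots,x_{k-1})$. Since the $q_k$ are orthonormal,

$$\|\rho_j\|\operatorname{vol}(x_1,\dots,x_j)=\operatorname{vol}(z,x_1-q_1,\dots,x_j-q_j)\le\|z\|\prod_{k\le j}a_k(\tilde S-I),$$

while $\operatorname{vol}(x_1,\dots,x_j)\ge\|\tilde S^{-1}\|^{-j}$.

Next, $\tilde y=\tilde S^{-1}(z-\rho_{M'})$, and $\tilde S^{-1}(z-\rho_{j-1})$ is orthogonal to $q_j$. Hence $\mu_j=\langle\tilde S^{-1}(\rho_{j-1}-\rho_{M'}),q_j\rangle$, and $\|\rho_{M'}\|\le\|\rho_{j-1}\|$ gives the second bound.

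If $M'<M$, the independent vectors $x_1,\dots,x_{M'}$ lie in $\operatorname{span}(q_1,\dots,q_{M'})$. They therefore span this space, which contains $z$. □

Set $\zeta_0=P_N\xi$. For $1\le j\le M$, let $\zeta_j$ be $w_j^{-1/2}$ times the sum of the $P_N\eta_i$ assigned to step $j$. These groups of indices are deterministic, so $\zeta_0,\dots,\zeta_M$ are independent standard Gaussian vectors of $\mathbb R^N$. The $\mu_j$ depend on them, and we shall use only a pathwise bound on these coefficients.

**Lemma 2.** *Assume A1 and (3.2). With overwhelming probability, $\max_j\|\zeta_j\|\le2\sqrt N$ and $\tilde y=P_N\theta+u+v$, where*

$$u=\varepsilon A_N^{-1}\zeta_0-\sigma\sum_{j\le M'}\frac{\mu_j}{\sqrt{w_j}}A_N^{-1}\zeta_j,\qquad\sigma\sum_{j\le M'}\frac{|\mu_j|}{\sqrt{w_j}}\le C\chi\varepsilon,\qquad\|v\|\le CN^{-\alpha}+o(\sqrt{r_\varepsilon}).$$

*Proof.* The bound on the $\zeta_j$ follows from (6.1) and $N\ge\ell^2$. We work on this event. Put $S=D_N^{-1}A_N=I+V_N$. Then $x_j=Sq_j+e_j$, where $e_j=\sigma w_j^{-1/2}D_N^{-1}\zeta_j$. Since $\sigma w_j^{-1/2}\le(j+1)\chi\varepsilon$, we have $\|e_j\|\le C\ell\delta^2$. Also $\delta\le e^{-\sqrt\ell}$. Hence, for small $\varepsilon$,

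$$\|z\|\le C,\quad\sum_j\|e_j\|^2\le\delta^2,\quad\|S^{-1}\|\le C,\quad a_k(S-I)\le C\max(s_k,\delta)\ \ (k\le M). \tag{6.2}$$

The matrix $\tilde S=S+\sum_je_jq_j^\top$ is within $\delta$ of $S$ and satisfies $\tilde Sq_j=x_j$. By Lemma 1,

$$\|\rho_j\|\le C\pi_j,\qquad|\mu_j|\le C\pi_{j-1},\qquad\text{where }\ \pi_j=\prod_{k\le j}\big(C_1\max(s_k,\delta)\big).$$

Beyond an index independent of $\varepsilon$, all the factors are at most $1/2$. Thus $\pi_j\le C2^{-j}$ and $\sum_j(j+1)|\mu_j|\le C$, which proves the bound on the coefficients.

Let $p=M-m_\varepsilon$, so that $p\ge cM$. If $s_{m_\varepsilon}\ge\delta$, then

$$\pi_M\le C_1^M\,s_{m_\varepsilon}^{\,p}\sqrt{r_\varepsilon}=o(\sqrt{r_\varepsilon}).$$

Otherwise, $\pi_M\le C(C_1\delta)^p\le C\varepsilon^{c\sqrt M}=o(\sqrt{r_\varepsilon})$. In both cases, $\|\rho_{M'}\|=o(\sqrt{r_\varepsilon})$.

Finally, $S\tilde y=z-\rho_{M'}-\sum_j\mu_je_j$ and $S^{-1}D_N^{-1}=A_N^{-1}$. This gives the decomposition, with

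$$v=A_N^{-1}P_NAP_N^\perp\theta-S^{-1}\rho_{M'}.$$

The first term equals $(I+V_N)^{-1}P_NVP_N^\perp\theta$, and its norm is at most $Ls_1\sqrt QN^{-\alpha}$. □

The next lemma is deterministic, which lets us handle the dependence between the coordinates of $u$.

**Lemma 3.** *Let $0<\varphi\le1/4$ and $\nu>0$. Let $h,u$ be vectors such that $|\|u\|^2-\nu^2|\le\varphi\nu^2$ and $|\langle u,h\rangle|\le\varphi\nu\|h\|$. Set $y=h+u$ and $\lambda=(1-(1+\varphi)\nu^2/\|y\|^2)_+$. Then*

$$\|\lambda y-h\|^2\le(1+2\varphi)(1+36\varphi)\frac{\nu^2\|h\|^2}{\nu^2+\|h\|^2}.$$

*Proof.* By scaling, take $\nu=1$. Put $b=\|h\|$ and $\lambda_0=b^2/(1+b^2)$. Expanding the square gives

$$\|\lambda y-h\|^2\le(1+2\varphi)\big[(1-\lambda)^2b^2+\lambda^2\big]=(1+2\varphi)\big[\lambda_0+(1+b^2)(\lambda-\lambda_0)^2\big].$$

It suffices to show that $|\lambda-\lambda_0|\le6\sqrt\varphi\,b/(1+b^2)$. Since $|\|y\|^2-1-b^2|\le2\varphi(1+b^2)$, we have $|\lambda-\lambda_0|\le6\varphi/(1+b^2)$. This settles the case $b\ge\sqrt\varphi$. If $b<\sqrt\varphi$, both $\lambda$ and $\lambda_0$ lie between $0$ and $b^2+2\varphi b\le2\sqrt\varphi\,b$. □

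**Lemma 4.** (i) *Let $\Gamma$ be a $d\times d$ standard Gaussian matrix. Let $y_1,\dots,y_n\in\mathbb R^d$, each $y_i$ being a measurable function of $\Gamma y_1,\dots,\Gamma y_{i-1}$. Given $\Gamma y_1,\dots,\Gamma y_n$, the restriction of $\Gamma$ to $\operatorname{span}(y_1,\dots,y_n)^\perp$ is standard Gaussian.*

(ii) *Let $T=\operatorname{diag}(t_1,\dots,t_d)$ with $t_1\ge\dots\ge t_d>0$, and let $\zeta$ be standard Gaussian in $\mathbb R^d$. If $x\in\mathbb R^d$, $F$ is a subspace of dimension at most $j$, and $3\le p\le d-j$, then*

$$\mathbb E\big[\operatorname{dist}(x+T\zeta,F)^{-2}\big]\le\frac1{(p-2)\,t_{j+p}^2}.$$

*Proof.* Part (i) is classical and follows by induction. Given the past, $y_i$ is fixed, and $\Gamma y_i$ reveals the image of at most one new direction. By rotation invariance, this image is independent of the restriction of $\Gamma$ to the remaining directions.

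For (ii), let $\Pi$ be the projection on $F^\perp$. As $T-\Pi T$ has rank at most $j$, we have $a_p(\Pi T)\ge t_{j+p}$. By the singular value decomposition of $\Pi T$, the variable $\|\Pi x+\Pi T\zeta\|^2$ is at least $t_{j+p}^2$ times a non-central chi-square variable with $p$ degrees of freedom. The latter is stochastically larger than a central one, whose inverse has mean $1/(p-2)$. □

## 7. Proofs

**7.1. Proof of Proposition 1.** (i) We have $\|A_N^{-1}\|\le LN^\beta$ and $A_N^{-1}=(I+W)D_N^{-1}$, where $W=-(I+V_N)^{-1}V_N$ satisfies $a_k(W)\le Ls_k$. Let $F_\lambda=\operatorname{diag}(\lambda_k)$. On the event of Lemma 2,

$$\|\hat\theta_\lambda-\theta\|\le\|F_\lambda(\theta+\varepsilon D_N^{-1}\zeta_0)-\theta\|+\varepsilon\|WD_N^{-1}\zeta_0\|+C\chi\varepsilon N^{\beta+1/2}+\|v\|.$$

The second moment of the first term is $R_\varepsilon(\lambda,\theta)$. That of the second is at most $L^2\varepsilon^2N^{2\beta+1}\bar s_N^{\,2}$. Minkowski's inequality concludes.

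(ii) Here $\varphi\to0$. Since $M\ge m_\varepsilon$, definition (1.4) gives $s_M\le r_\varepsilon^{1/(2M)}\le e^{-c\ell/M}$. As $\ell/M\to\infty$, it follows that

$$s_M+\chi+\ell^{-3/2}=o(\varphi). \tag{7.1}$$

By A2, $A_N^{-1}=D_N^{-1}(I+W')$, with $\|I+W'\|\le L$ and $a_k(W')\le Ls_k$. Let $\Pi_j$ be the projection on $I_j$. For $j\ge2$, we have $\varepsilon K_j^\beta\le C\nu_j/\sqrt{T_j}\le C\nu_j\ell^{-5/2}$. Hence

$$\varepsilon\|\Pi_jD_N^{-1}\|+\varepsilon\|\Pi_jD_N^{-1}W'\|\le C\nu_j\ell^{-5/2},$$

$$\varepsilon^2\|\Pi_jD_N^{-1}W'\|_{HS}^2\le C\frac{\nu_j^2}{T_j}\sum_{k\le T_j}s_k^2\le C\nu_j^2(s_M^2+\ell^{-4}).$$

There are at most $\varepsilon^{-2}$ blocks. By (6.1) and (7.1), with overwhelming probability and uniformly in $j\ge2$ and $0\le i\le M$,

$$\varepsilon\|D_N^{-1}\zeta_i\|_{(j)}=(1+o(\varphi))\nu_j,\qquad\varepsilon\|D_N^{-1}W'\zeta_i\|_{(j)}=o(\varphi)\nu_j,$$

$$\varepsilon|\langle D_N^{-1}\zeta_0,\theta\rangle_{(j)}|=o(\varphi)\nu_j\|\theta\|_{(j)}.$$

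Lemma 2 then gives $\|u-\varepsilon D_N^{-1}\zeta_0\|_{(j)}=o(\varphi)\nu_j$. Therefore

$$\|u\|_{(j)}^2=(1+o(\varphi))\nu_j^2,\qquad|\langle u,\theta\rangle_{(j)}|=o(\varphi)\nu_j\|\theta\|_{(j)}. \tag{7.2}$$

On the first block, $\Pi_1A_N^{-1}$ has rank $K_1$ and norm at most $LK_1^\beta$. In the same way, $\|u\|_{(1)}\le C\varepsilon K_1^{\beta+1/2}=o(\sqrt{r_\varepsilon})$. By Lemma 3,

$$\|\Psi(P_N\theta+u)-P_N\theta\|^2\le(1+o(1))\sum_{j\ge2,\ K_j\le N}\ \min_t\big[(1-t)^2\|\theta\|_{(j)}^2+t^2\nu_j^2\big]+o(r_\varepsilon).$$

We compare this sum with a monotone filter $\lambda$, as in [5]. In the $j$th term, choose $t=\lambda_{K_{j-1}+1}$. Then $t\ge\lambda_k$ on $I_j$ and $t\le\lambda_k$ on $I_{j-1}$. Moreover, $\nu_j^2\le(1+o(1))\nu_{j-1}^2$ uniformly in $j\ge2$. The sum is thus at most $(1+o(1))R_\varepsilon(\lambda,\theta)$.

The map $y\mapsto(1-a^2/\|y\|^2)_+y$ is continuous, vanishes on the ball of radius $a$, and has a derivative of norm at most $2$ outside this ball. Hence $\|\Psi(\tilde y)-\Psi(P_N\theta+u)\|\le2\|v\|$. Together with $\|P_N^\perp\theta\|\le CN^{-\alpha}$, this proves (ii). □

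**7.2. Proof of Theorem 2(ii).** Let $n=\lceil\varepsilon^{-1/(2\bar\beta+1)}\rceil$. First send $g=n^{-1/2}\sum_{k=n+1}^{2n}\omega_k\phi_k$, where the $\omega_k$ are independent random signs, and call $X$ the response. Put $h(b)=n^{-1}\sum_{k=n+1}^{2n}k^{-b}$. Let $\hat\beta$ minimize $|h(b)-\langle X,g\rangle|$ over $b\in[0,\bar\beta]$. Then run the procedure of Section 4.2 with $\hat\beta$ in place of $\beta$.

We have

$$|\langle X,g\rangle-h(\beta)|\le n^{-\beta}\|Vg\|+\sigma|Z|,\qquad Z\sim\mathcal N(0,1).$$

By Hoeffding's inequality, with overwhelming probability, the scalar products of $g$ with the first $M$ right singular vectors of $V$ are at most $\ell/\sqrt n$ in absolute value, and $|Z|\le\ell$. Since $\delta=\varepsilon^{o(1)}$ and $\sigma\le\varepsilon\sqrt\ell$, we then have $\|Vg\|\le s_M+\delta$ and $\sigma|Z|\le\delta n^{-\beta}$. Thus $|h(\hat\beta)/h(\beta)-1|\le C(s_M+\delta)$. As $|(\log h)'|\ge\log n\ge c\ell$, it follows that

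$$\max_{k\le\varepsilon^{-2}}|k^{\hat\beta-\beta}-1|\le C(s_M+\delta)=o(\varphi). \tag{7.3}$$

Condition on a first experiment satisfying (7.3). The new value of $N$ is at most $\varepsilon^{-2}$, satisfies (3.2), and is still $\varepsilon^{-2/(2\beta+1)+o(1)}$.

In Lemma 2, the quantities $z$, $e_j$ and $S$ are multiplied on the left by a matrix $I+\Delta$ with $\|\Delta\|\le C(s_M+\delta)$. So (6.2) remains true, and the formula for $u$ is unchanged. In (2.2), $\nu_j$ is multiplied by $1+o(\varphi)$, so (7.2) still implies the hypotheses of Lemma 3. The exponent is used nowhere else in the procedure. Hence Proposition 1(ii) holds conditionally, and the result follows. □

**7.3. Proof of Proposition 2.** (i) Let $E=\operatorname{span}(\phi_{d+1},\dots,\phi_{2d})$, identified with $\mathbb R^d$, and let $P_E$ be the projection on $E$. Fix $y\in E$ with $\|y\|=\frac12\sqrt Q(2d)^{-\alpha}$. With $\Gamma$ and $T$ as in Lemma 4, set

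$$V=\frac{T\Gamma}{4\sqrt d}P_E,\qquad S=I+V,\qquad\theta=S^{-1}y.$$

The event $\Omega=\{\|\Gamma\|\le4\sqrt d\}$ has probability at least $3/4$. On it, $DS\in\mathcal A$, $\|S\|\le2$, $\|S^{-1}\|\le2$ and $\theta\in\Theta\cap E$. The maximal risk is therefore at least $\mathbb E[\|\hat\theta-\theta\|^2\mathbf 1_\Omega]$.

The observation $Y=Dy+\varepsilon\xi$ does not depend on $\Gamma$. Condition on all the noises and on the auxiliary variable. We regard the estimator as a last test function, $g_{m+1}=\hat\theta$. By Gram–Schmidt orthogonalization, adding a new direction whenever necessary, we obtain orthonormal vectors $q_1,\dots,q_{m+1}$ of $E$ such that $P_Eg_j\in\operatorname{span}(q_1,\dots,q_j)$. Each $q_j$ is a function of $\Gamma q_1,\dots,\Gamma q_{j-1}$. Define

$$h_j=\operatorname{dist}\big(Sq_j,\ \operatorname{span}(y,Sq_1,\dots,Sq_{j-1})\big).$$

By the two parts of Lemma 4,

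$$\mathbb E[h_j^{-2}\mid\Gamma q_1,\dots,\Gamma q_{j-1}]\le\frac{16d}{(p-2)\,t_{j+p}^2}.$$

Successive conditioning and Markov's inequality show that, with probability at least $1/2$,

$$\prod_{j\le m+1}h_j^2\ge\frac12\Big(\frac{p-2}{16d}\Big)^{m+1}\prod_{k=p+1}^dt_k^2. \tag{7.4}$$

Let $\rho$ be the distance from $y$ to $\operatorname{span}(Sq_1,\dots,Sq_{m+1})$. We compute $\operatorname{vol}(y,Sq_1,\dots,Sq_{m+1})$ in two ways. On $\Omega$, this gives

$$\|y\|\prod_{j\le m+1}h_j=\rho\,\operatorname{vol}(Sq_1,\dots,Sq_{m+1})\le2^{m+1}\rho.$$

On the same event, $\rho\le\|SP_E\hat\theta-y\|\le2\|\hat\theta-\theta\|$. Since $\Omega$ and (7.4) hold together with probability at least $1/4$, we obtain (3.3).

(ii) We compensate a change of the signal by a change of the operator, a usual device in this model (compare [10, 11]). Assume $\sigma>0$. For $\omega\in\{-1,1\}^n$, set

$$h_\omega=(2n)^{-\alpha}n^{-1/2}\sum_{k=1}^n\omega_k\phi_{n+k},\qquad\theta_\omega=\sqrt{Q/2}\,(\phi_1+h_\omega),\qquad V_\omega=-h_\omega\phi_1^\top.$$

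Then $\theta_\omega\in\Theta$, and $D(I+V_\omega)\in\mathcal A_2\cap\mathcal A_3$ for $n\ge n_0$. The vector $(I+V_\omega)\theta_\omega$ does not depend on $\omega$. By the chain rule, changing one sign gives a Kullback divergence of at most $2m\sigma^{-2}n^{-2\alpha-2\beta-1}$, whatever the design. Take the smallest $n\ge n_0$ for which this is at most $1$. Assouad's lemma [22, Theorem 2.12] then shows that any procedure misses at least $cn$ signs on average. The risk is thus at least $cn^{-2\alpha}$. □

**7.4. Proof of Theorem 3.** The risk is non-increasing in $m$ and bounded by $Q$, so we may assume that $m$ exceeds a large constant.

*Upper bound.* We use a two-grid iteration, classical for equations of the second kind (see Kress [12]). Let $N=\lceil n_\varepsilon\rceil$, $k=\min(m-J+1,N)$, $S=I+V_N$ and $z=D_N^{-1}P_NY$.

At the first stage, send $\phi_1,\dots,\phi_k$. Let $U$ be the $N\times N$ matrix whose first $k$ columns are the $D_N^{-1}P_NX_i$, the other columns being those of the identity. Then $U=I+V_NP_k+Z$, where $Z$ is the noise. Set $\theta^1=U^{-1}z$.

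At stage $i=2,\dots,J$, send $\theta^{i-1}/b_i$, where $b_i=\max(1,\|\theta^{i-1}\|)$. Applying $b_iD_N^{-1}P_N$ to the response gives $x^i=S\theta^{i-1}+b_ie^i$, where $e^i$ is the noise. Set

$$\theta^i=\theta^{i-1}+U^{-1}(z-x^i).$$

The estimator is the projection of $\theta^J$ on the ball of radius $\ell$, or $0$ if $U$ is singular.

By (6.1) and (3.1), with overwhelming probability, the norms of $Z$, of $z-SP_N\theta$ and of the $e^i$ are at most $C\sqrt{r_\varepsilon}$. Now $S-U=V_NP_k^\perp-Z$. By A3, $\|U^{-1}\|\le2L$ for large $k$ and small $\varepsilon$. The errors $\Delta_i=\theta^i-P_N\theta$ satisfy

$$U\Delta_1=(S-U)P_N\theta+(z-SP_N\theta),\qquad U\Delta_i=(U-S)\Delta_{i-1}+(z-SP_N\theta)-b_ie^i.$$

Since $\|P_k^\perp\theta\|\le Ck^{-\alpha}$, we get $\|\Delta_1\|\le C(k^{-\alpha-\kappa}+\sqrt{r_\varepsilon})$. By induction, the $b_i$ are bounded and $\|\Delta_i\|\le C(k^{-\alpha-i\kappa}+\sqrt{r_\varepsilon})$. The upper bound follows, since $N^{-2\alpha}\asymp r_\varepsilon$.

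*Lower bound.* We already know that $\mathcal R^J_\varepsilon\ge r_\varepsilon$. Let $d=2m+4$. For $0\le i\le J$, let $E_i\simeq\mathbb R^d$ be spanned by the $\phi_k$ with $(i+1)d<k\le(i+2)d$. Take independent standard Gaussian $d\times d$ matrices $\Gamma_1,\dots,\Gamma_J$ and an independent standard Gaussian vector $\zeta\in E_0$. Put

$$t=\tau_{J+2}\,s_{(J+2)d},\qquad b=\tfrac12\sqrt Q\,((J+2)d)^{-\alpha}.$$

For $1\le i\le J$, let $V$ map $E_{i-1}$ into $E_i$ by $-t\Gamma_i/(4\sqrt d)$, and let it vanish on the other coordinates. Define

$$u_0=\frac{\zeta}{4\sqrt d},\qquad u_i=\frac{\Gamma_iu_{i-1}}{4\sqrt d}\in E_i,\qquad\theta=b\sum_{i=0}^Jt^iu_i.$$

Then $(I+V)\theta=bu_0$, so $Y$ does not depend on the $\Gamma_i$. For large $m$, with probability at least $3/4$, the norms of $\zeta$ and of all the $\Gamma_i$ are at most $4\sqrt d$. On this event, $\theta\in\Theta$, and $D(I+V)\in\mathcal A$ by (3.5).

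Condition on the noises and on the auxiliary variable. For $1\le i\le J$, let $F_i\subset E_{i-1}$ be spanned by the projections on $E_{i-1}$ of the test functions of the first $i$ stages. Let $F_{J+1}=\operatorname{span}(P_{E_J}\hat\theta)$. All these spaces have dimension at most $m$. Set $h_i=\operatorname{dist}(u_{i-1},F_i)$.

The space $F_1$ is deterministic, so Lemma 4(ii) with $p=m+4$ gives $\mathbb Eh_1^{-2}\le32$. For $1\le i\le J$, let $\mathcal G_i$ be the $\sigma$-field generated by $\zeta$, the matrices $\Gamma_l$ with $l\ne i$, and the vectors $\Gamma_iP_{E_{i-1}}g$ for the test functions $g$ of the first $i$ stages. Then $u_{i-1}$, $h_i$ and $F_{i+1}$ are $\mathcal G_i$-measurable. By Lemma 4(i), given $\mathcal G_i$, the vector $u_i$ is Gaussian with covariance $h_i^2I/(16d)$. Lemma 4(ii) yields

$$\mathbb E[h_{i+1}^{-2}\mid\mathcal G_i]\le32\,h_i^{-2}.$$

Hence $\mathbb Eh_{J+1}^{-2}\le32^{J+1}$, and $h_{J+1}\ge c$ with probability at least $1/2$. Since $\|\hat\theta-\theta\|\ge bt^Jh_{J+1}$, the maximal risk is at least $cb^2t^{2J}\ge cm^{-2(\alpha+J\kappa)}$. □
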